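# Hierarchical Federated Learning under Bit Budgets: The Exact Cost of Repeated Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning, an update is quantized by a client and quantized again by an edge server. The known convergence bound pays for this by multiplying the gradient noise by $(1+q_1)(1+q_2)$, where $q_1,q_2$ are the variance parameters of the two quantizers. We ask whether any code with the same bit budgets can pay less. For one-way aggregation on a tree, we determine the best factor exactly, at all link rates, in the limit of large fan-in and model dimension. The converse is non-asymptotic and uniform in the dimension. With the best single-link quantizers, the product is optimal if and only if $\sum_k q_k\ln(1+1/q_k)\le1$. For two equal tiers this means at least about $0.906$ bits per coordinate. Below the threshold, a mask shared by all tiers is optimal, and $b$ bits cost about $1.771/b$ instead of $\Theta(1/b^2)$. We also derive the latency-optimal bit allocation. Finally, we show that at every pair of rates the one-way limit is strictly exceeded if edge aggregation is frequent enough and the clients adapt their quantizers to the broadcast edge model.

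## I. Introduction

Hierarchical federated learning (FL) places edge servers between the clients and the cloud. Each edge server combines many updates into one message, which relieves the backhaul. Quantization shortens the messages further. When both techniques are used, the same information is quantized more than once.

Liu, Zhang, Song and Letaief [1] analyzed this combination through the Hier-Local-QSGD algorithm. It has $n$ clients, $\tau_1$ local steps per edge aggregation and $\tau_2$ edge aggregations per cloud round. For an $L$-smooth loss, IID data, gradient variance $\sigma^2$ and a small step size $\eta$, their bound has the form

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le \frac{2(f(x_0)-f^*)}{\eta K\tau_1\tau_2}+\kappa\,\frac{L\eta\sigma^2}{n}+O(L^2\eta^2\sigma^2),\qquad \kappa=(1+q_1)(1+q_2). \tag{1}
$$

At high accuracy, the number of rounds guaranteed by (1) is proportional to $\kappa$.

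The product arises because the edge server decodes, averages and quantizes afresh. Nothing forces it to do so. Its inputs are already discrete, and the two codes could be designed together so that the second step loses little. This leads to our question: *for given bit budgets, is the product a property of the algorithm or of the hierarchy?*

### A. Related Works

Unquantized hierarchical SGD was analyzed in [3]. The bound (1) was extended to more layers in [2], where the factor becomes $\prod_k(1+q_k)$. These are upper bounds for particular algorithms. For a single link carrying $R$ nats per coordinate, the best unbiased quantizer has $1+q\to(1-e^{-2R})^{-1}$ in high dimension [4], [5].

Lossy computation of Gaussian sums has been studied on cascades [6] and general networks [7]. The closest result is due to Yang, Grover and Kar [8]. For trees with a source at every node, they proved that distortion accumulates over the links. Their inner and outer bounds on the sum rate differ by $O(\sqrt D)$ at distortion $D$, so they meet only at high resolution. We treat each link's budget separately and cover all rates, including the low rates common in FL.

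Several ingredients of our work are known. Shared sparsification masks are used in distributed training [9], and time sharing is known to help relays at low power [10]. Our achievability proof combines these ideas with spherical codes [11]. The connection between quantized samples and Fisher information follows [12].

The converse needs a Gaussian approximation for sums of arbitrary codewords. Moment bounds such as [13] require the number of summands to grow with the dimension. Bounds such as [14] require a Poincaré inequality, which discrete laws lack. We prove the estimate we need by combining a projection argument in the spirit of [15] with the I-MMSE identity [16].

### B. Contributions

- We show that the best factor over all one-way protocols is $1/\Psi$ in the limit of large fan-in and dimension, where $\Psi$ is an explicit concave envelope. The tree and the link rates are arbitrary (Theorem 1).
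- We evaluate $\Psi$ for tiered systems and find the exact region in which the product in (1) is optimal (Theorem 2). A masked version of Hier-Local-QSGD attains the optimum elsewhere.
- We find the bit allocation that minimizes the training latency (Theorem 3).
- We show that the edge broadcast, which Hier-Local-QSGD uses to synchronize the models, can also reduce the quantization loss (Theorem 4).

Section II sets up the problem. Section III states the main results and derives them from four lemmas. Section IV treats the control of the quantizers, and Section V evaluates the formulas. The remaining proofs are in the appendix.

## II. System Description

### A. Aggregation Problem

The network is a tree whose root $o$ is the cloud. It has $N$ leaves, each at most $h$ links from the root. The other nodes are called *servers*. Let $N_v$ count the leaves under $v$, and give a child $u$ of $v$ the weight $w_u=N_u/N_v$.

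Leaf $i$ holds an update $X_i\sim\mathcal N(\theta,I_d)$, independently of the others. Every node $v\ne o$ sends one discrete message $M_v$ to its parent. All nodes share a random variable $U$, independent of the updates. In a *one-way protocol*, a leaf's message is an arbitrary function of $(U,X_i)$. A server's message is an arbitrary function of $U$ and its children's messages.

One cloud round of Hier-Local-QSGD on a linear loss with isotropic Gaussian noise is such a protocol, after rescaling. Its leaves are the pairs (client, edge round). Thus $h=2$ and $N=n\tau_2$, and an edge server with $n_\ell$ clients has $n_\ell\tau_2$ children.

We use two performance measures, both evaluated at $\theta=0$. If the cloud outputs an unbiased estimate $\hat\theta$ of $\theta$, its *noise factor* is

$$\kappa=\frac Nd\,\mathbb E\|\hat\theta\|^2 .$$

This is the quantity that (1) bounds by $(1+q_1)(1+q_2)$. For any protocol, put $S=N^{-1/2}\sum_iX_i$, and let $Z_o$ be the conditional mean of $S$ given $U$ and the messages that reach the cloud. The *efficiency* is

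$$\rho=\frac1d\,\mathbb E\|Z_o\|^2=1-\frac1d\,\mathbb E\|S-Z_o\|^2 .$$

Differentiating $\mathbb E_\theta\hat\theta=\theta$ at zero gives $d=\sqrt N\,\mathbb E\langle\hat\theta,Z_o\rangle$. By Cauchy–Schwarz,

$$\kappa\ge1/\rho. \tag{2}$$

### B. Quantizer and Training Algorithm

**Example 1** (Spherical quantizer [11]). To quantize $x\in\mathbb R^k$ at rate $r$, use $U$ to draw $\lfloor e^{kr}\rfloor$ independent uniform unit vectors $c_j$. Send $\|x\|$ and the index $J$ that maximizes $\langle c_j,x\rangle$. Put $\mu=\mathbb E\max_j\langle c_j,e_1\rangle$ and $T(x)=\mu\|x\|c_J$. Rotation invariance gives

$$\mathbb E\,T(x)=\mu^2x,\qquad \|T(x)\|^2=\mu^2\|x\|^2. \tag{3}$$

For $0<a<1$, the cap $\{\langle c,e_1\rangle\ge a\}$ has measure $(1-a^2)^{k/2}e^{o(k)}$. Hence $\mu^2\to1-e^{-2r}$ as $k\to\infty$. The quantizer $T/\mu^2$ is unbiased, with $1+q=\mu^{-2}$.

> **Algorithm 1: Masked Hier-Local-QSGD.** In each cloud round:
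> 1. Draw a uniformly random set of $pd$ coordinates, known to all nodes.
> 2. Each client takes $\tau_1$ SGD steps of size $\eta$ on these coordinates and uploads its quantized update. Its edge server adds the average update to the edge model and broadcasts the result. Repeat this step $\tau_2$ times.
> 3. Each edge server uploads its quantized total update.
> 4. The cloud averages these updates with weights $n_\ell/n$, multiplies by $1/p$, and adds the result to its model.

Both quantizers act on $\mathbb R^{pd}$. The case $p=1$ is the algorithm of [1].

## III. Analysis of the Noise Factor

We make two assumptions. Rates are in nats unless stated otherwise.

**Assumption 1** (Budgets). At $\theta=0$, every link satisfies $H(M_v\mid U)\le dR_v$, where $R_v>0$.

**Assumption 2** (Fan-in). Every child $u$ of a server has $w_u\le1/m$.

Assumption 1 covers fixed-length and variable-length codes. In the client-edge-cloud system, Assumption 2 holds with $m=\tau_2\min_\ell n_\ell$. It places no condition on the number of edge servers.

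### A. Analysis Challenges

1. *Unknown source at the servers.* The distribution that a server compresses is chosen by the designer of the lower tiers. A discrete source can be much cheaper to describe than a Gaussian one.
2. *Large dimension.* Models usually have $d\gg m$, so the Gaussian approximation must be uniform in $d$.
3. *Noncommuting covariances.* Different nodes may spend their bits on different subspaces.

### B. Main Result and Discussions

For a vector $r\ge0$ of link rates, define

$$
\Pi(r)=\frac1N\sum_{i=1}^N\ \prod_{v\in\mathrm{path}(i)}(1-e^{-2r_v}),\qquad 
\Psi(R)=\sup\{\mathbb E\,\Pi(\mathbf r):\ \mathbf r\ge0\text{ random},\ \mathbb E\,\mathbf r\le R\}.
$$

Here $\mathrm{path}(i)$ consists of leaf $i$ and its ancestors other than the root. The function $\Psi$ is the concave envelope of $\Pi$. By Carathéodory's theorem, finitely supported $\mathbf r$ suffice.

**Theorem 1** (Optimal noise factor).

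(a) Under Assumptions 1 and 2, in every dimension, every one-way protocol satisfies

$$\rho\le\Psi(R)+3(h-1)\,m^{-1/6}. \tag{4}$$

(b) On every tree there are unbiased one-way protocols that satisfy Assumption 1 and have $\limsup_{d\to\infty}\kappa\le1/\Psi(R)$.

By (2), the best noise factor therefore tends to $1/\Psi(R)$ as the dimension and then the fan-in grow.

Call the system *tiered* if every leaf is $h$ links from the root and the $k$-th link on every path has budget $R_k$. Put

$$
q_k=\frac1{e^{2R_k}-1},\qquad \varphi(R)=\prod_{k=1}^h\frac1{1+q_k},\qquad \alpha_k(R)=q_k\ln\Big(1+\frac1{q_k}\Big),\qquad \Lambda(R)=\sum_{k=1}^h\alpha_k(R).
$$

Thus $q_k$ is the best single-link variance parameter, and $1/\varphi$ is the product in (1).

**Theorem 2** (When the product is optimal). In a tiered system,

$$\Psi(R)=p^*\varphi(R/p^*),$$

where $p^*=1$ if $\Lambda(R)\le1$, and otherwise $p^*\in(0,1)$ is the unique solution of $\Lambda(R/p^*)=1$. Moreover, $\Psi(R)=\varphi(R)$ if and only if

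$$\sum_{k=1}^h q_k\ln(1+1/q_k)\le1. \tag{5}$$

The next two corollaries carry these results over to training.

**Corollary 1** (Lower bound over many rounds). Suppose that the leaves receive fresh $\mathcal N(\theta,I_d)$ samples in each of $K$ rounds. The cloud may choose each round's one-way protocol from everything it has seen. If Assumption 2 holds and each $M_v$ takes at most $e^{dR_v}$ values, then every final estimate, biased or not, satisfies

$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d}{NK\,[\Psi(R)+3(h-1)m^{-1/6}]}.$$

This is the problem of minimizing $\frac12\|x-\theta\|^2$ under Gaussian gradient noise.

**Corollary 2** (Convergence of Algorithm 1). Let $f\ge f^*$ be $L$-smooth. Let every client's stochastic gradient be unbiased for $\nabla f$, with variance at most $\sigma_j^2$ in coordinate $j$, and put $\sigma^2=\sum_j\sigma_j^2$. Let the quantizers be unbiased with $\mathbb E\|Q_k(x)-x\|^2\le\bar q_k\|x\|^2$, and let every gradient and quantizer call use fresh randomness. Then Algorithm 1 satisfies (1) with

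$$\kappa=(1+\bar q_1)(1+\bar q_2)/p$$

whenever $L\eta\le1/C_0$. The constant $C_0$ and the constant in the remainder depend only on $n,\tau_1,\tau_2,p,\bar q_1,\bar q_2$.

Take $p\to p^*$ and the quantizers of Example 1 at rates $R_k/p^*$, neglecting the one scalar per message as is customary. Then this $\kappa$ tends to $1/\Psi(R)$.

**Remark 1.** Some fan-in term in (4) is necessary. A server with $m$ children and $R_2\ge mR_1$ can forward every message and lose nothing. We do not claim that the exponent $1/6$ is sharp.

**Remark 2.** As in [1], the nodes keep no quantization residuals. Error feedback [17] uses such memory and lies outside the model.

### C. Examples of System Design Guidelines

*1) At low rates, all tiers should drop the same coordinates.* When (5) fails, the best response to a proportional cut in all budgets is to shrink the common mask. The precision on the retained coordinates should stay fixed. The noise factor then grows linearly in the compression ratio, whereas the product grows as its $h$-th power.

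*2) With equal links, the association does not affect the optimal factor.* It was observed in [1] that the bound (1) does not depend on the edge-client association. By Theorem 2, the same holds for the best achievable noise factor in the large fan-in limit. If edge $\ell$ has its own budget $R_{2,\ell}$, the subtrees decouple and $\Psi=\sum_\ell(n_\ell/n)\Psi(R_1,R_{2,\ell})$.

### D. Proof Outline

We first condition on $U$, so that the protocol is deterministic, and take $\theta=0$. Let $S_v\sim\mathcal N(0,I)$ be the sum of the inputs under $v$, divided by $\sqrt{N_v}$. Define

$$Y_v=\mathbb E[S_v\mid M_v],\qquad Z_v=\sum_{u\text{ child of }v}\sqrt{w_u}\,Y_u,$$

with $Z_v=X_v$ at a leaf. Messages from different subtrees are independent. Hence $Z_v$ is the conditional mean of $S_v$ given the inputs of $v$, and $Y_v=\mathbb E[Z_v\mid M_v]$.

Write $A_v=\operatorname{Cov}Z_v$ and $B_v=\operatorname{Cov}Y_v$. Then $A_v=\sum_uw_uB_u$ at every non-leaf. By Jensen's inequality, each $Y_v$ is *subgaussian*, meaning that $\mathbb Ee^{\langle a,Y_v\rangle}\le e^{\|a\|^2/2}$ for all $a$.

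The first lemma shows that a server's source is nearly Gaussian, whatever codes its children use. Throughout, $G\sim\mathcal N(0,I_d)$ is independent of everything else.

**Lemma 1** (Gaussian approximation). Let $Y_u\in\mathbb R^d$ be independent, centered and subgaussian. Let $Z=\sum_u\sqrt{w_u}Y_u$, where $\sum_uw_u=1$ and $w_u\le1/m$, and let $A=\operatorname{Cov}Z$. For every $\gamma>0$,

$$I(Z;\sqrt\gamma Z+G)\ge\tfrac12\ln\det(I+\gamma A)-\gamma^2d/\sqrt m .$$

Set $\varepsilon=m^{-1/6}$. Define $C_v=B_v$ at a leaf, and $C_v=(A_v+\varepsilon I)^{-1/2}B_v(A_v+\varepsilon I)^{-1/2}$ at a server. Write the eigenvalues of $C_v$ in decreasing order as $1-e^{-2r_{v,j}}$, for $j=1,\dots,d$.

**Lemma 2** (One link). At a leaf, $\sum_jr_{v,j}\le H(M_v)$. At a server, $\sum_jr_{v,j}\le H(M_v)+\varepsilon d$.

**Lemma 3** (Reduction to scalar rates). $\operatorname{tr}A_o\le\sum_{j=1}^d\Pi(r_{\cdot,j})+(h-1)\varepsilon d$.

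**Lemma 4** (Supporting plane). If $\Lambda(R)\le1$, then for all $r\ge0$,

$$\varphi(r)\le\varphi(R)\Big[1-\Lambda(R)+\sum_k\alpha_k(R)\frac{r_k}{R_k}\Big]. \tag{6}$$

The right side is the tangent plane of $\varphi$ at $R$.

*Proof of Theorem 1(a).* Let $\mathbf r=(r_{v,j})_v$, where $U$ is random again and $j$ is uniform. Lemma 3 gives $\rho\le\mathbb E\Pi(\mathbf r)+(h-1)\varepsilon$. Lemma 2 gives $\mathbb E\mathbf r_v\le R_v$ at leaves and $\mathbb E\mathbf r_v\le R_v+\varepsilon$ at servers.

Multiply each server's rate by $R_v/(R_v+\varepsilon)$. This restores the budget and lowers $\mathbb E\mathbf r_v$ by at most $\varepsilon$. We have $0\le\partial\Pi/\partial r_v\le2N_v/N$, and the sum of $N_v/N$ over the servers is at most $h-1$. Hence $\mathbb E\Pi(\mathbf r)\le\Psi(R)+2(h-1)\varepsilon$. ∎

*Proof of Theorem 1(b).* By concavity, there is a finitely supported $\mathbf r$ with $\mathbb E\mathbf r<R$ and $\mathbb E\Pi(\mathbf r)$ arbitrarily close to $\Psi(R)$. Partition the coordinates at random into one block for each value of $\mathbf r$, with sizes asymptotically proportional to the probabilities.

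On each block, a leaf applies an independent copy of $T$ to its input, at the rate prescribed for that block. A server does the same to $\sum_u\sqrt{w_u}\,(\text{output of }u)$. The cloud forms this weighted sum without quantizing it, and we call the result $\hat S$.

Round each transmitted norm at random, without bias, to a neighboring integer. The norms have mean $O(\sqrt d)$, so this adds $O(\ln d)$ to each entropy and $O(1)$ to each second moment. Assumption 1 therefore holds for large $d$.

Applying (3) up the tree and averaging over the partition gives

$$\mathbb E_\theta\hat S=\sqrt N\,\pi_d\,\theta,\qquad \mathbb E_0\|\hat S\|^2\le d\pi_d+O(1).$$

Here $\pi_d$ is the product of the factors $\mu^2$ along a path, averaged over leaves and coordinates. It tends to $\mathbb E\Pi(\mathbf r)$. The estimate $\hat S/(\sqrt N\pi_d)$ is unbiased and has $\kappa\le1/\pi_d+o(1)$. ∎

*Proof of Theorem 2.* Each path contributes at most the concave envelope of $\varphi$. All paths attain it together when the links of a tier use the same random rate. So $\Psi$ is the concave envelope of $\varphi$.

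If $\Lambda(R)\le1$, taking expectations in (6) gives $\Psi(R)=\varphi(R)$.

Suppose that $\Lambda(R)>1$. The function $\alpha_k=2R_k/(e^{2R_k}-1)$ decreases strictly to zero in $R_k$, so $p^*$ exists and is unique. Applying (6) at $R/p^*$ gives $\Psi(R)\le p^*\varphi(R/p^*)$. Equality is attained by taking $\mathbf r=R/p^*$ with probability $p^*$ and $\mathbf r=0$ otherwise. Finally,

$$\frac{d}{dp}\,p\varphi(R/p)=\varphi(R/p)\,[1-\Lambda(R/p)]<0\qquad\text{for }p^*<p\le1,$$

so $\Psi(R)>\varphi(R)$. ∎

## IV. Adaptive Quantization Control

### A. Bit Allocation

Suppose that a cloud round of a tiered system takes time $W(R)=a_0+\sum_ka_kR_k$, with all $a_k>0$. Here $a_0$ is the computation time, and $a_kR_k$ is the total upload time on tier $k$. The number of rounds is proportional to the noise factor, so we minimize $W/\Psi$.

**Theorem 3.** Let $W^*$ be the unique positive solution of $W=a_0+\sum_k\frac{a_k}2\ln(1+2W/a_k)$. Then $W(R)/\Psi(R)$ is minimized at

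$$R_k^*=\tfrac12\ln(1+2W^*/a_k),\qquad\text{that is,}\qquad q_k^*=\frac{a_k}{2W^*}.$$

At this point, tier $k$ takes the fraction $q_k^*\ln(1+1/q_k^*)$ of the round, and no mask is needed.

*Proof.* The right side of the equation, divided by $W$, decreases strictly from $\infty$ to $0$. So $W^*$ exists and is unique, and $W(R^*)=W^*$. We have $\alpha_k(R^*)=2R_k^*q_k^*=a_kR_k^*/W^*$, and hence $\Lambda(R^*)=1-a_0/W^*<1$. Now (6) gives $\Psi(R)\le\varphi(R^*)W(R)/W^*$ for every $R$, with equality at $R^*$. ∎

### B. Adapting to the Edge Model

In the client-edge-cloud system, clients see the edge model before each edge round. Call a protocol *adaptive* if a client's encoder may depend on the sum that its edge server has decoded in earlier edge rounds. Each upload still encodes one fresh update within the same budget.

Theorem 1 does not cover such protocols, and its conclusion fails for them. The clients can give the edge's sum a fine periodic structure, which makes it cheaper to describe.

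**Theorem 4.** Fix $R_1,R_2>0$, let $p^*$ be as in Theorem 2, and put $\bar q_k=1/(e^{2R_k/p^*}-1)$. Suppose that $\tau_2\ge2$ and $\tau_2>36/(\bar q_1\bar q_2)$. Then there is $c=c(R_1,R_2,\tau_2)>0$ such that, for every association, some adaptive protocols satisfy Assumption 1 and

$$\liminf_{d\to\infty}\rho\ge\Psi(R_1,R_2)+c .$$

The gain $c$ does not depend on the number of clients. By (4), these protocols beat every one-way protocol once the edges are large. The theorem concerns the efficiency, and we do not claim that the protocols are unbiased.

## V. Numerical Results

Table I evaluates the formulas for two tiers with $b$ bits per coordinate on each link. The entries are limiting values, not training experiments. The cut-set bound is the factor forced by one link alone.

**Table I.** Noise factors for two equal tiers.

| $b$ | Cut-set bound | Product $1/\varphi$ | Optimum $1/\Psi$ | $p^*$ |
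|---|---|---|---|---|
| 2 | 1.07 | 1.14 | 1.14 | 1 |
| 1 | 1.33 | 1.78 | 1.78 | 1 |
| 0.5 | 2 | 4 | 3.54 | 0.552 |
| 0.1 | 7.73 | 59.7 | 17.7 | 0.110 |
| 0.01 | 72.6 | 5276 | 177 | 0.011 |

For $h\ge2$ equal tiers, the threshold (5) is $b=x/(2\ln2)$, where $x>0$ solves $e^x=1+hx$. For $h=2,3,4$ it is approximately $0.906$, $1.373$ and $1.686$ bits. Below these thresholds, the optimal factors are approximately $1.771/b$, $2.228/b$ and $2.531/b$.

## VI. Conclusions

At large fan-in, no one-way protocol improves on the product of the best single-link factors when (5) holds. When (5) fails, a common mask improves on it and is optimal. Adapting the quantizers to the edge broadcast gives a further strict gain in efficiency. We have not determined the optimum for adaptive protocols or for small fan-in, and the error term in (4) is small only for very large $m$.

## Appendix: Proofs of Key Lemmas and Remaining Results

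For a random vector $F$, write $\|F\|_2^2=\mathbb E\|F\|^2$.

### Proof of Lemma 1

*Step 1: weak observations reveal little.* Let $Y$ be centered and subgaussian, so that $\mathbb E\|Y\|^2\le d$. Apply the Donsker–Varadhan inequality to $y\mapsto\langle a,y\rangle$. It shows that any law with mean $a$ has divergence at least $\|a\|^2/2$ from the law of $Y$. Averaging over posterior laws gives, for every $\lambda>0$,

$$\big\|\mathbb E[Y\mid\sqrt\lambda Y+G]\big\|_2^2\le2I(Y;\sqrt\lambda Y+G)\le\lambda d. \tag{7}$$

*Step 2: a correlation bound.* Fix $t>0$ and put $O=\sqrt tZ+G$. Let $F=F(O)$ be a square-integrable vector with $\mathbb EF=0$ and $\mathbb E[FG^\top]=0$. We claim that

$$(\mathbb E\langle Z,F\rangle)^2\le\frac{2td}{\sqrt m}\,\|F\|_2^2. \tag{8}$$

The vector $F^u=\mathbb E[F\mid Y_u,G]$ is a function of $\sqrt{tw_u}\,Y_u+G$. Expand it in Hermite polynomials of $G$, with $Y_u$ fixed. Its part of degree at most one is

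$$H_u=\mathbb E[F\mid Y_u]+\mathbb E[FG^\top\mid Y_u]\,G .$$

Given $G$, the vectors $H_u$ are independent and centered, so they are mutually orthogonal. Also $\mathbb E\langle F,H_u\rangle=\|H_u\|_2^2$. Bessel's inequality gives $\sum_u\|H_u\|_2^2\le\|F\|_2^2$.

Let $\vartheta=m^{-1/4}$. In $F^u$, replace $G$ by $\vartheta G+\sqrt{1-\vartheta^2}\,G'$ and average over an independent copy $G'$ of $G$. Call the result $\tilde F^u$. This operation multiplies the part of degree $k$ by $\vartheta^k$, so

$$\mathbb E\langle Y_u,\tilde F^u\rangle=\mathbb E\langle Y_u,F\rangle,\qquad \|\tilde F^u\|_2^2\le\|H_u\|_2^2+\vartheta^4\|F\|_2^2 .$$

Moreover, $\tilde F^u$ is a function of $\sqrt{tw_u}\,Y_u+\vartheta G$. Cauchy–Schwarz and (7) with $\lambda=tw_u/\vartheta^2$ give

$$(\mathbb E\langle Y_u,F\rangle)^2\le td\,w_u\big(\vartheta^{-2}\|H_u\|_2^2+\vartheta^2\|F\|_2^2\big).$$

Since $\sum_uw_u=1$ and $w_u\le1/m$,

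$$(\mathbb E\langle Z,F\rangle)^2\le\sum_u(\mathbb E\langle Y_u,F\rangle)^2\le td\Big(\frac1{m\vartheta^2}+\vartheta^2\Big)\|F\|_2^2 .$$

This is (8).

*Step 3: the posterior mean is nearly linear.* Put

$$\Delta=\mathbb E[Z\mid O]-\sqrt tA(I+tA)^{-1}O,\qquad \Gamma=\mathbb E\,\Delta\Delta^\top .$$

Then $\mathbb E\Delta=0$ and $\mathbb E\,\Delta O^\top=0$. It follows that $\mathbb E\,\Delta Z^\top=\Gamma$ and $\mathbb E\,\Delta G^\top=-\sqrt t\,\Gamma$. The error covariance of the best linear estimate splits as

$$A(I+tA)^{-1}=\mathbb E\operatorname{Cov}(Z\mid O)+\Gamma. \tag{9}$$

In particular $t\Gamma\preceq I$, and so $t\Gamma^2\preceq\Gamma$.

The vector $F=\Delta+\sqrt t\,\Gamma O$ satisfies the conditions of Step 2, and

$$\mathbb E\langle Z,F\rangle=\operatorname{tr}\Gamma+t\operatorname{tr}(A\Gamma),$$

$$\|F\|_2^2=\operatorname{tr}\Gamma+t\operatorname{tr}\Gamma^2+t^2\operatorname{tr}(A\Gamma^2)\le2\,\mathbb E\langle Z,F\rangle .$$

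By (8), $\operatorname{tr}\Gamma\le\mathbb E\langle Z,F\rangle\le4td/\sqrt m$.

The I-MMSE identity [16] states that $\frac{d}{dt}I(Z;O)=\frac12\operatorname{tr}\mathbb E\operatorname{Cov}(Z\mid O)$. By (9), the derivative of $\frac12\ln\det(I+tA)-I(Z;O)$ equals $\frac12\operatorname{tr}\Gamma$, which is at most $2td/\sqrt m$. Integrating over $[0,\gamma]$ proves the lemma. ∎

### Proof of Lemma 2

We have $\mathbb E\operatorname{Cov}(Z_v\mid M_v)=A_v-B_v$. At a leaf, the Gaussian maximum-entropy bound and the concavity of $\ln\det$ give

$$H(M_v)\ge I(X_v;M_v)\ge-\tfrac12\ln\det(I-B_v)=\sum_jr_{v,j}.$$

At a server, take $\gamma=1/\varepsilon$, so that $\gamma^2/\sqrt m=\varepsilon$, and put $O=\sqrt\gamma Z_v+G$. Since $M_v-Z_v-O$ is a Markov chain, Lemma 1 and the same two facts give

$$
\begin{aligned}
H(M_v)\ge I(M_v;O)&=I(Z_v;O)-I(Z_v;O\mid M_v)\\
&\ge\tfrac12\ln\det(I+\gamma A_v)-\varepsilon d-\tfrac12\ln\det\big(I+\gamma(A_v-B_v)\big)\\
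&=-\tfrac12\ln\det(I-C_v)-\varepsilon d .\qquad∎
\end{aligned}
$$

### Proof of Lemma 3

Let $\lambda_j$ denote the $j$-th largest eigenvalue. Let $P,Q\succeq0$ and $b_1\ge\dots\ge b_d\ge0$. The majorization inequalities of Horn and Ky Fan [18] give

$$\sum_jb_j\lambda_j(P^{1/2}QP^{1/2})\le\sum_jb_j\lambda_j(P)\lambda_j(Q),$$

$$\sum_jb_j\lambda_j(P+Q)\le\sum_jb_j\big(\lambda_j(P)+\lambda_j(Q)\big).$$

Put $c_{v,j}=\lambda_j(C_v)\in[0,1]$. Define $\pi_{v,j}=c_{v,j}$ at a leaf and $\pi_{v,j}=c_{v,j}\sum_uw_u\pi_{u,j}$ at a server. Let $h_v$ be the height of $v$, with $h_v=0$ at a leaf. We claim that every nonincreasing $b\in[0,1]^d$ satisfies

$$\sum_jb_j\lambda_j(B_v)\le\sum_jb_j\pi_{v,j}+h_v\varepsilon d. \tag{10}$$

At a leaf this is an equality. At a server, $B_v=(A_v+\varepsilon I)^{1/2}C_v(A_v+\varepsilon I)^{1/2}$, so

$$\sum_jb_j\lambda_j(B_v)\le\sum_jb_jc_{v,j}\big(\lambda_j(A_v)+\varepsilon\big)\le\sum_uw_u\sum_jb_jc_{v,j}\lambda_j(B_u)+\varepsilon d .$$

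The sequence $(b_jc_{v,j})_j$ is again nonincreasing and lies in $[0,1]$. So (10) follows by induction.

Apply (10) with $b_j=1$ to the children $u$ of the root. They satisfy $h_u\le h-1$ and $\sum_uw_u\pi_{u,j}=\Pi(r_{\cdot,j})$, which proves the lemma. ∎

### Proof of Lemma 4

The derivative of $\ln(1-e^{-2r})$ with respect to $\ln r$ is $2r/(e^{2r}-1)$, which is decreasing. The function is therefore concave in $\ln r$, and

$$\frac{\varphi(r)}{\varphi(R)}\le\prod_k\Big(\frac{r_k}{R_k}\Big)^{\alpha_k(R)} .$$

The weighted AM–GM inequality, with the remaining weight $1-\Lambda(R)$ placed on the number $1$, gives (6). The two sides of (6) agree to first order at $r=R$. ∎

### Proof of Corollary 1

Given the past, the score of the cloud's observation in one round is the conditional mean of $\sum_i(X_i-\theta)$. Its Fisher information therefore has trace $Nd\rho$, where $\rho$ is the efficiency of the protocol with its inputs shifted by $\theta$. The shifted protocol obeys the same limits on the number of messages, so (4) applies. These traces add over the rounds.

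For the prior $\mathcal N(0,aI)$, the van Trees inequality [19] bounds the Bayes risk below by $d^2/(\mathbb E\operatorname{tr}\mathcal I(\theta)+d/a)$, where $\mathcal I$ is the total Fisher information. Let $a\to\infty$. ∎

### Proof of Corollary 2

Put $\tau=\tau_1\tau_2$. Condition on $x_k$ and on the mask, and write $g=\nabla f(x_k)$. Let $\sigma_P^2$ be the sum of $\sigma_j^2$ over the mask. Constants $C$ depend only on the parameters listed in the corollary.

For $L\eta\le1$, induction over the $\tau$ steps shows that every local model is within $C\eta(\|g\|+\sigma)$ of $x_k$ in $L^2$. So every true gradient in the round is within $CL\eta(\|g\|+\sigma)$ of $g$. Its $L^2$ norm is at most $CE$, where $E=\|g\|+L\eta\sigma$.

The gradient noises and quantization errors are mutually orthogonal martingale differences. A client's update therefore has $L^2$ norm at most $\eta(\sqrt{\tau_1}\sigma_P+CE)$. The update of edge $\ell$ is a term of norm at most $C\eta E$ plus a martingale of norm at most

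$$\eta\big(\sqrt{(1+\bar q_1)\tau/n_\ell}\;\sigma_P+CE\big).$$

The martingales of different edges are orthogonal. Add the edge quantization errors, multiply by $1/p$, and average over the mask, using $\mathbb E\sigma_P^2=p\sigma^2$. This gives

$$\|x_{k+1}-x_k\|_2\le\eta\big(\sqrt{\kappa\tau/n}\,\sigma+CE\big),$$

$$\big\|\mathbb E[x_{k+1}-x_k]+\eta\tau g\big\|\le CL\eta^2(\|g\|+\sigma).$$

For small $L\eta$, smoothness and Young's inequality now yield

$$\mathbb Ef(x_{k+1})-f(x_k)\le-\frac{\eta\tau}2\|g\|^2+\frac{L\eta^2\kappa\tau\sigma^2}{2n}+CL^2\eta^3\sigma^2 .$$

Summing over $k$ gives (1). ∎

### Proof of Theorem 4

The efficiency is a weighted average over the edges, so it suffices to treat one edge. Put

$$r=R/p^*,\qquad V=1-e^{-2r_1},\qquad D=Ve^{-2r_2}.$$

Then $\bar q_1=(1-V)/V$ and $\bar q_2=D/(V-D)$. Also $\varphi(r)=V-D$ and $\partial\varphi/\partial r_2=2D$ at $r$. We construct an achievable point above the tangent plane of $\varphi$ at $r$.

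*Step 1: the clients.* Clients use the codes of Example 1 without sending the norm. A message about an input $X$ is decoded as $\mu\,\mathbb E\|X\|\,c_J$. By rotation invariance this equals $\mathbb E[X\mid c_J]$.

In the first $\tau_2-1$ edge rounds the rate is $r_1$. Let $Z'$ be the sum of the decoded vectors from these rounds, divided by $\sqrt{n_\ell\tau_2}$. Set $\omega=\sqrt{2\tau_2/V}$ and fix a small $\delta>0$. In the last round, clients use rate $r_1+\delta$ on the $\lfloor d/2\rfloor$ coordinates with the largest values of $\sin(\omega Z'_j)$. They use a separate code of rate $r_1-\delta$ on the rest. Every upload has rate at most $r_1$.

Let $Z$ be the normalized sum over all rounds. It is the conditional mean of the edge's normalized input sum, given all decoded vectors. Put $V_\pm=1-(1-V)e^{\mp2\delta}$ and define the scalar

$$\zeta=\zeta_1+\sqrt{V_\pm/\tau_2}\;\zeta_2 .$$

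Here $\zeta_1\sim\mathcal N(0,(1-1/\tau_2)V)$ and $\zeta_2\sim\mathcal N(0,1)$ are independent, and the subscript is the sign of $\sin\omega\zeta_1$.

As $d\to\infty$, the vector $Z$ can be coupled with $d$ independent copies of $\zeta$ at $L^2$ distance $o(\sqrt d)$. Indeed, $Z'$ is spherically symmetric, and $\|Z'\|^2/d$ is bounded and converges in probability to $(1-1/\tau_2)V$. So $Z'$ couples along its ray with a Gaussian vector. Given $Z'$, the same argument applies to the last round on each half of the coordinates. Since $\sin\omega\zeta_1$ has a continuous symmetric law, the two halves agree with the sign classes up to $o(d)$ coordinates, in probability.

The variance of $\zeta$ is

$$V'=V-\frac{(1-V)(\cosh2\delta-1)}{\tau_2}=V-\frac{2\bar q_1V\delta^2}{\tau_2}+O(\delta^4). \tag{11}$$

We have $\mathbb E|\sin\omega\zeta_1|\ge\mathbb E\sin^2\omega\zeta_1\ge(1-e^{-4})/2$ and $V_++V_-\le2V$. Therefore

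$$-\mathbb E\sin\omega\zeta=\mathbb E|\sin\omega\zeta_1|\;e^{-(V_++V_-)/(2V)}\sinh(\bar q_1\sinh2\delta)\ge\bar q_1\delta/3. \tag{12}$$

*Step 2: the edge server.* Let $\mathsf n_a$ be the $\mathcal N(0,a)$ density, and put $\beta=\bar q_1\delta/6$. Define

$$\nu(y)=\mathsf n_{V-D}(y)\Big[1-\beta\,e^{\tilde\omega^2D(V-D)/(2V)}\sin\tilde\omega y\Big],\qquad \tilde\omega=\frac{\omega V}{V-D}.$$

For small $\delta$ this is a probability density. Gaussian conditioning gives

$$(\nu*\mathsf n_D)(x)=\mathsf n_V(x)(1-\beta\sin\omega x).$$

Given $\zeta=x$, draw $\hat\zeta$ from the density $\nu(y)\mathsf n_D(x-y)/(\nu*\mathsf n_D)(x)$. Put $r_2'=I(\zeta;\hat\zeta)$ and $D'=\mathbb E(\zeta-\hat\zeta)^2$. The mutual information is at most the mean divergence of this conditional law from $\nu$, so

$$r_2'+\frac{D'}{2D}\le r_2+\frac{V'}{2V}-\mathbb E\ln(1-\beta\sin\omega\zeta)\le r_2+\frac{V'}{2V}-\beta^2. \tag{13}$$

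The last step uses (12) and the bound $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$.

By the rate-distortion theorem [20], independent copies of $\zeta$ have a code of rate $r_2'+o(1)$ and distortion at most $D'+o(1)$. The distance to a codebook is 1-Lipschitz, so the same code serves for $Z$. The edge server sends the codeword $\hat Z$ nearest to $Z$.

Because $Z$ is a conditional mean and $\hat Z$ is a function of $Z$, the total squared error is $d-\|Z\|_2^2+\|Z-\hat Z\|_2^2$. Thus efficiency $V'-D'$ is asymptotically achievable at rates $(r_1,r_2')$. By (11) and (13),

$$V'-D'\ge\varphi(r)+2D(r_2'-r_2)+\bar q_1(V-D)\Big(\frac{\bar q_1\bar q_2}{18}-\frac2{\tau_2}\Big)\delta^2+O(\delta^4).$$

Since $\tau_2>36/(\bar q_1\bar q_2)$, this point lies strictly above the tangent plane of $\varphi$ at $r$ for small $\delta$.

*Step 3: restoring the budgets.* Let $\Phi$ be the least concave function on the quadrant that dominates $\varphi$ and this point. It does not depend on the association. Splitting the coordinates into blocks achieves $\Phi$ asymptotically. Its continuity at $R$ absorbs the $o(1)$ excess in rate.

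We have $\Phi\ge\Psi$. Suppose that $\Phi(R)=\Psi(R)$. A supporting plane of $\Phi$ at $R$ then dominates the smooth function $p^*\varphi(\cdot/p^*)$ and touches it at $R$. Its gradient is therefore $\nabla\varphi(r)$, and its value at $R$ is $p^*\varphi(r)$. By (6), the tangent plane of $\varphi$ at $r$ has the same gradient and the same value at $R$. So the two planes coincide, which contradicts Step 2. Hence $c=\Phi(R)-\Psi(R)>0$. ∎
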